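# The Age of Updates in a Simple Relay Network: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

*Abstract*—In this paper, we revisit a stable First-Come-First-Served (FCFS) queue with Poisson status updates and exponential service, whose server alternates between exponential working periods and exponential vacations regardless of the backlog. Maatouk, Assaad and Ephremides gave a closed form of its average age. We obtain the average age from one observation: weighting a packet by its exponential inter-arrival time amounts to deleting its predecessor. The proof uses no transform, no matrix and no sojourn time density. It also shows that the earlier formula omits a strictly positive term, which we identify. For the corrected formula, we prove that the optimal generation rate is unique and that, for a fixed share of vacation time, shorter vacations are better. The queue length and sojourn time theorems of the earlier work are recovered unchanged.

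## I. INTRODUCTION

The Age of Information (AoI) measures how old the latest update held by a monitor is [1]. In a FCFS queue, its average depends on $\mathbb{E}(AT)$, where $A$ and $T$ are the inter-arrival and sojourn times of the same packet. These two variables are dependent, and most of the effort in an age calculation goes into this term.

In [2], the calculation was undertaken for a sensor that interrupts its own transmissions to relay another stream. The underlying queue with interruptions is classical [3], [4]. In [5], its average peak age was found together with a lower bound on its average age. The derivation in [2] passes from the generating function of the queue length to the Laplace transform of the sojourn time and inverts it. It then treats the waiting time by a double integral and the service time by a separate conditioning argument.

Other methods are available. In [6], the distribution of the age was expressed through those of the sojourn time and the peak age. In [7], supplementary variables were applied to a server that fails only while transmitting. The closest recent work is [8], which considers $c$ unreliable servers and contains our model as the case $c=1$. There, the exact average age is expressed through a matrix-geometric stationary distribution, an absorbing chain and a further matrix equation. For $c=1$, a scalar formula is displayed for the peak age.

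In the present work, we avoid these calculations. It is classical that an exponential variable, weighted by its own size, is distributed as the sum of two independent copies [9, Ch. I]. A gap of this length is what deleting one packet produces. In our queue, the deletion leaves the next packet with one packet fewer ahead of it, if it had any. Hence the mean sojourn time and the probability of an empty queue determine the average age. We have not seen this argument in earlier work on the age.

The main result of [2], its Proposition 1, is not correct as printed in the arXiv version. Its proof treats the inter-arrival time as independent of the state found on arrival. We therefore prove the corrected formula, for all positive rates at which the queue is stable, and compute the error exactly. We also prove Theorems 1 and 2 of [2]. Those two proofs are shortened forms of standard arguments, and our age calculation needs neither distribution.

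Section II fixes the model and Section III states the results. Section IV gives numerical examples and Section V concludes. The proofs are collected in the appendices.

## II. SYSTEM MODEL

Packets of stream 1 are generated at the instants $t_j$ of a Poisson process of rate $\lambda$. They are served in FCFS order, with exponential service times of rate $\mu$. These rates are called $\lambda_1$ and $\mu_1$ in [2]. The server status $M(t)\in\{B,V\}$ is a Markov chain independent of the arrivals. It moves from $B$ (available) to $V$ (vacation) at rate $s$ and returns at rate $w$. An interrupted service resumes after the vacation. All four rates are positive, and we set

$$m=\frac{1}{\mu}\Big(1+\frac sw\Big),\qquad \rho=\lambda m. \tag{1}$$

If $U(t)$ is the generation time of the last packet delivered by time $t$, the average age is

$$\Delta_1=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau \big(t-U(t)\big)\,dt. \tag{2}$$

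Let $A_j=t_j-t_{j-1}$ and let $T_j$ be the sojourn time of packet $j$. Let $N(t)$ count the packets of stream 1 in the system, and let $(N_j,M_j)$ be the state that packet $j$ finds, itself excluded. The Markov chain $(N(t),M(t))$ is irreducible, and we call the system *stable* when this chain is positive recurrent. We then work in steady state, where the sequence $(A_j,T_j,N_j,M_j)$ is stationary and ergodic, and drop the index $j$ when convenient.

We use three standard facts.

- *The age formula* [1]. If packets are delivered in order and $(A_j,T_j)$ is stationary and ergodic, with $\mathbb{E}(T)$, $\mathbb{E}(AT)$ and $\mathbb{E}(A^2)$ finite, the average age is $\big(\mathbb{E}(AT)+\mathbb{E}(A^2)/2\big)/\mathbb{E}(A)$. For Poisson arrivals, this gives the starting point of [2]:

$$\Delta_1=\frac1\lambda+\lambda\,\mathbb{E}(AT). \tag{3}$$

- *PASTA and Little's law* [10]. In steady state, $(N_j,M_j)$ follows the stationary distribution of the chain, and $\mathbb{E}(N)=\lambda\mathbb{E}(T)$.

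- *The Foster–Lyapunov criterion* [11]. Let $Q$ be the generator of an irreducible countable chain with bounded rates. Suppose that $L,g\ge0$ have finite sublevel sets and $QL\le b-g$ for a constant $b$. Then the chain is positive recurrent and $g$ has a finite stationary mean.

It is convenient to describe the server without reference to the packets. Take an independent Poisson process of rate $\mu$, and call *opportunities* those of its points at which $M(t)=B$. At each opportunity the oldest packet, if there is one, is delivered. By memorylessness, this is the same system.

From status $B$, reaching the next opportunity takes an available time of mean $1/\mu$. On average $s/\mu$ vacations interrupt it, each of mean $1/w$, so the total mean is $m$. From status $V$, the mean is $m+1/w$. A packet that finds $i$ packets leaves at the $(i+1)$-th opportunity, and the status at every opportunity is $B$. By the Markov property,

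$$\mathbb{E}(T_j\mid A_j,N_j,M_j)=h(N_j,M_j),\qquad h(i,k)=(i+1)m+\frac{\mathbb{1}\{k=V\}}{w}. \tag{4}$$

## III. AGE CALCULATION

Let $\pi_B(i)$ and $\pi_V(i)$ be the stationary probabilities of $(i,B)$ and $(i,V)$, and let $\pi(i)$ be their sum. We write $\pi_B$ and $\pi_V$ for the stationary probabilities of the two server statuses, and $P(x)=\mathbb{E}(x^N)$. The first two statements contain Theorems 1 and 2 and Corollary 1 of [2]. For the first, see also [5].

**Theorem 1.** *(a) The system is stable if and only if $\rho<1$. In that case $\mathbb{E}(T)<\infty$ and*

$$\pi_V=\frac{s}{s+w},\qquad \pi_B(0)=\frac{1-\rho}{\mu m},\qquad \pi_V(0)=\frac{s\,\pi_B(0)}{\lambda+w}. \tag{5}$$

*(b) For $\rho<1$, the generating function of the queue length is*

$$P(x)=\frac{\mu\pi_B(0)(\lambda+w+s-\lambda x)}{\lambda^2x^2-\lambda(\lambda+\mu+s+w)x+\mu(\lambda+w)}. \tag{6}$$

*Proof:* See Appendix A. ∎

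**Theorem 2.** *For $\rho<1$, the polynomial*

$$D(z)=z^2+(w+s+\mu-\lambda)z+w\mu-\lambda(w+s) \tag{7}$$

*has two distinct negative roots $\alpha_1,\alpha_2$. The sojourn time has the density*

$$f_T(t)=C_1e^{\alpha_1t}+C_2e^{\alpha_2t},\qquad C_k=\frac{(1-\rho)(w+s+\alpha_k)}{m(\alpha_k-\alpha_{3-k})}. \tag{8}$$

*Proof:* See Appendix B. ∎

Of these results, the average age requires only Theorem 1(a). The dependence between $A$ and $T$ is handled entirely by the next lemma, where $u^+=\max(u,0)$.

**Lemma 1.** *For $\rho<1$ and every nonnegative function $f$ of the state,*

$$\lambda\,\mathbb{E}\big(A_j\,f(N_j,M_j)\big)=\mathbb{E}\,f\big((N-1)^+,M\big). \tag{9}$$

*Proof:* See Appendix C. ∎

### A. Application 1: Relaying under a throughput requirement

Suppose that the vacations carry a second stream, which only requires a share $\pi_V$ of the server's time. This fixes $s/w$ and leaves $\lambda$ and $w$ to be chosen. The main result is the following.

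**Proposition 1.** *For $\rho<1$, the average age of stream 1 satisfies*

$$\Delta_1=\frac1\lambda+\mathbb{E}(T)-m\Pr(N\ge1). \tag{10}$$

*Explicitly,*

$$\boxed{\;\Delta_1=\frac1\lambda+\frac{1}{1-\rho}\Big(\rho m+\frac{s}{w(s+w)}\Big)+\frac{1-\rho}{\mu}\Big(1+\frac{s}{\lambda+w}\Big).\;} \tag{11}$$

*Proof:* See Appendix D. ∎

As $s\to0$, this tends to the M/M/1 value $\frac1\mu\big(1+\frac1\rho+\frac{\rho^2}{1-\rho}\big)$ of [1].

For comparison, the expression in [2, Prop. 1] reads, once its last fraction is split by means of (5),

$$\widetilde\Delta_1=\frac1\lambda+\sum_{k=1}^2\frac{\lambda^2C_k}{\alpha_k^2(\alpha_k-\lambda)^2}+m+\frac{\pi_V(0)}{w}. \tag{12}$$

It becomes exact when $\pi_V(0)$ is replaced by $\pi_V(0)+\pi_V(1)$.

**Corollary 1.** *For $\rho<1$,*

$$\Delta_1-\widetilde\Delta_1=\frac{\pi_V(1)}{w}=\frac{\lambda s(1-\rho)(\lambda+\mu+s+w)}{\mu(s+w)(\lambda+w)^2}>0. \tag{13}$$

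*Proof:* See Appendix E. ∎

Both design conclusions of [2] for this application survive the correction. Part (a) below is [2, Prop. 2] for the corrected age. Part (b) was observed numerically in [2], and for a fixed load in [8].

**Proposition 2.** *(a) For fixed $\mu,s,w$, the average age is strictly convex in $\lambda\in(0,1/m)$ and has a unique minimizer in this interval.*

*(b) For fixed $\mu$, $s/w$ and $\lambda<1/m$, the average age is strictly decreasing in $w$. So is its minimum over $\lambda$.*

*Proof:* See Appendix F. ∎

### B. Application 2: Relaying an age sensitive stream

Suppose now that stream 2 is an independent Poisson stream of rate $\lambda_2$, with exponential service of rate $\mu_2$. Each of its packets takes the server immediately. A preempted packet of stream 1 resumes later, while a preempted packet of stream 2 is discarded.

**Proposition 3.** *If $\lambda(1+\lambda_2/\mu_2)<\mu$, the average age of stream 1 is (11) with $s=\lambda_2$ and $w=\mu_2$.*

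*Proof:* Let $M(t)=V$ when a packet of stream 2 is present. Replacing one such packet by another changes neither this status nor the rate $\mu_2$ at which it ends. Thus $M(t)$ is the chain of Section II with $s=\lambda_2$ and $w=\mu_2$. ∎

## IV. NUMERICAL RESULTS

The values below are direct evaluations of (11) and (12), and show the size of the correction.

### A. Application 1

We take $\mu=1$, $\lambda=1/4$ and $s=w$, so that $\rho=\pi_V=1/2$.

| $s=w$ | $\Delta_1$ | $\widetilde\Delta_1$ | Difference |
|---|---|---|---|
| $1/4$ | 10.7500 | 10.3125 | 0.4375 |
| $1$ | 7.9000 | 7.7700 | 0.1300 |
| $4$ | 7.2206 | 7.1886 | 0.0320 |

The last column agrees with (13). The age falls as the vacations become shorter, in line with Proposition 2(b).

### B. Application 2

For $\mu=1$, $\mu_2=4$, $\lambda_2=1$ and $\lambda=0.4$, we find $\Delta_1\approx4.4636$ and $\widetilde\Delta_1\approx4.4504$. The interruptions are short here, and the correction is about $0.3\%$.

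## V. CONCLUSION

We have computed the average age of a stable M/M/1 FCFS queue with independent exponential interruptions by deleting one packet. This reduces the term $\mathbb{E}(AT)$ to the mean sojourn time and the probability of an empty queue. The resulting formula corrects that of [2] by the term $\pi_V(1)/w$. Its convexity in the generation rate can be read off term by term.

## APPENDIX A
### PROOF OF THEOREM 1

(a) Consider the drift $Qh$ of the function $h$ in (4). It equals $\lambda m-1=\rho-1$ in the states $(i,V)$, and $\lambda m-\mu m+s/w=\rho-1$ in the states $(i,B)$ with $i\ge1$. Only the state $(0,B)$ is left out. Since the rates and the jumps of $h$ are bounded,

$$Q(h^2)=2h\,Qh+O(1)\le b-2(1-\rho)h$$

for some constant $b$. If $\rho<1$, the Foster–Lyapunov criterion gives stability and $\mathbb{E}(T)=\mathbb{E}\,h(N,M)<\infty$.

Now let the system be stable. The two-state chain $M(t)$ gives $\pi_V=s/(s+w)$ and $\pi_B=1/(\mu m)$. We balance the flows across the cut between queue lengths $i$ and $i+1$, and at the state $(i,V)$. With $\pi_V(-1)=0$,

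$$\lambda\pi(i)=\mu\pi_B(i+1), \tag{14}$$

$$(\lambda+w)\pi_V(i)=\lambda\pi_V(i-1)+s\pi_B(i). \tag{15}$$

Summing (14) over $i\ge0$ yields $\pi_B(0)=\pi_B-\lambda/\mu=(1-\rho)/(\mu m)$. This is positive by irreducibility, so stability forces $\rho<1$. The value of $\pi_V(0)$ is (15) at $i=0$.

(b) For $x\in[0,1]$, put $z=\lambda(1-x)$ and $P_B(x)=\sum_i\pi_B(i)x^i$. In generating function form, (14) and (15) read

$$\lambda xP=\mu\big(P_B-\pi_B(0)\big),\qquad (z+w)(P-P_B)=sP_B.$$

Eliminating $P_B$ gives

$$\big[\mu(z+w)+(z-\lambda)(z+w+s)\big]P(x)=\mu\pi_B(0)(z+w+s). \tag{16}$$

The bracket equals both $D(z)$ and the denominator of (6). ∎

## APPENDIX B
### PROOF OF THEOREM 2

We use the argument behind the distributional form of Little's law [12]. Under FCFS, packet $k\ge1$ finds at least $k$ packets exactly when packet $0$ is still present. Hence

$$\Pr(N\ge k)=\Pr(A_1+\dots+A_k<T_0).$$

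As $T_0$ is independent of the later arrivals, $N$ has the law of a Poisson variable with random mean $\lambda T$. Thus $P(x)=\mathbb{E}(e^{-zT})$, and (16) becomes

$$\mathbb{E}(e^{-zT})=\frac{1-\rho}{m}\cdot\frac{z+w+s}{D(z)},\qquad 0\le z\le\lambda. \tag{17}$$

The roots of $D$ are distinct and negative because $D(0)=\mu w(1-\rho)>0$ and $D(-w)=-s(\lambda+w)<0$. By analyticity, (17) holds for all $z>0$. Its right side is $\sum_kC_k/(z-\alpha_k)$, the Laplace transform of (8). ∎

## APPENDIX C
### PROOF OF LEMMA 1

Take $t_0=0$, and let $K(t)$ count the opportunities in $(0,t]$. If all packets after packet $0$ were deleted, the state at time $t$ would be

$$X(t)=\big((N_0+1-K(t))^+,\,M(t)\big).$$

The process $X$ is independent of $(A_1,A_2)$, and $X(A_1)=(N_1,M_1)$.

Let $K'$ count the opportunities in $(t_1,t_2]$. In the actual system, $N_2=(N_1+1-K')^+$. Without packet 1, the queue length at $t_2$ would be $(N_1-K')^+=(N_2-1)^+$. Therefore

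$$X(A_1+A_2)=\big((N_2-1)^+,M_2\big).$$

The densities of $A_1$ and $A_1+A_2$ are $\lambda e^{-\lambda a}$ and $\lambda^2ae^{-\lambda a}$. It follows that

$$\lambda\,\mathbb{E}\big(A_1f(X(A_1))\big)=\int_0^\infty\lambda^2ae^{-\lambda a}\,\mathbb{E}f(X(a))\,da=\mathbb{E}f\big(X(A_1+A_2)\big).$$

By stationarity, this is (9). ∎

## APPENDIX D
### PROOF OF PROPOSITION 1

By (4) and Lemma 1 with $f=h$,

$$\lambda\mathbb{E}(AT)=\lambda\mathbb{E}\big(A\,h(N,M)\big)=\mathbb{E}\,h\big((N-1)^+,M\big)=\mathbb{E}(T)-m\Pr(N\ge1).$$

This is finite, so (3) gives (10).

Taking expectations in (4) and using Little's law gives $\mathbb{E}(T)=\rho\,\mathbb{E}(T)+m+\pi_V/w$. From this and (5),

$$\mathbb{E}(T)-m=\frac{\rho m+\pi_V/w}{1-\rho},\qquad m\,\pi(0)=\frac{1-\rho}{\mu}\Big(1+\frac{s}{\lambda+w}\Big).$$

By (10), $\Delta_1$ is $1/\lambda$ plus the sum of these two quantities, which is (11). ∎

## APPENDIX E
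### PROOF OF COROLLARY 1

Following [2], write $T_j=(T_{j-1}-A_j)^++Y_j$, where $Y_j$ is the time that packet $j$ spends at the head of the queue. Since $T_{j-1}$ and $A_j$ are independent, (8) gives

$$\lambda\mathbb{E}\big(A_j(T_{j-1}-A_j)^+\big)=\int_0^\infty\lambda^2ae^{-\lambda a}\sum_{k=1}^2\frac{C_ke^{\alpha_ka}}{\alpha_k^2}\,da=\sum_{k=1}^2\frac{\lambda^2C_k}{\alpha_k^2(\alpha_k-\lambda)^2}.$$

Packet $j$ reaches the head of the queue during a vacation exactly on the event $\Upsilon=\{(N_j,M_j)=(0,V)\}$. Given the past up to that instant, $Y_j$ therefore has mean $m+\mathbb{1}_\Upsilon/w$. By Lemma 1,

$$\lambda\mathbb{E}(A_jY_j)=m+\frac{\lambda\mathbb{E}(A_j\mathbb{1}_\Upsilon)}{w}=m+\frac{\pi_V(0)+\pi_V(1)}{w}.$$

Inserting both terms in (3) and comparing with (12) gives $\Delta_1-\widetilde\Delta_1=\pi_V(1)/w$. Next, (14) at $i=0$ and (15) at $i=0,1$ give

$$(\lambda+w)\pi_V(1)=\lambda\pi_V(0)+\frac{s\lambda}{\mu}\pi(0)=\frac\lambda\mu(\lambda+\mu+s+w)\,\pi_V(0).$$

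Together with (5), this proves (13). ∎

*Remark.* The missing term is lost in [2, eq. (36)], which takes $\mathbb{E}(A\mid\Upsilon)=1/\lambda$. One can see that this fails without using Lemma 1. The server is in status $B$ when packet $j-1$ leaves, so

$$\Pr(\Upsilon\mid A_j=a)=\pi_V\,\mathbb{E}\Big(1-e^{-(s+w)(a-T_{j-1})^+}\Big).$$

This function of $a$ is nondecreasing and not constant. Hence $A_j$ and $\mathbb{1}_\Upsilon$ have a strictly positive covariance.

## APPENDIX F
### PROOF OF PROPOSITION 2

(a) Substituting $\rho=m\lambda$ in (11) gives

$$\Delta_1=\frac1\lambda+\frac{m+\pi_V/w}{1-m\lambda}+\frac{s(1+mw)}{\mu(\lambda+w)}+\Big(\frac{1-m\lambda-ms}{\mu}-m\Big).$$

The first three terms are strictly convex on $(0,1/m)$ and the last is affine. The sum tends to infinity at both ends of the interval, so it has exactly one minimizer.

(b) Fixing $\mu$, $s/w$ and $\lambda$ also fixes $m$, $\rho$ and $\pi_V$. Using $s/\mu=m\pi_Vw$ in (11), we obtain

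$$\frac{d\Delta_1}{dw}=\pi_V\Big(\frac{\rho(1-\rho)}{(\lambda+w)^2}-\frac{1}{(1-\rho)w^2}\Big).$$

This is negative, since the first fraction is below $1/w^2$ and the second is above it. For $w<w'$, evaluating both ages at the rate that is optimal for $w$ shows that the minimum for $w'$ is strictly smaller. ∎
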